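# Competing with the Best Polytree

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the maximum-likelihood polytree with at most $k$ parents per node is NP-hard, and so is finding the maximum-likelihood directed acyclic net with at most $k$ parents per node. We show that a problem lying between these two is easy. In time polynomial in $n^k$ and the size of the data, one can find a net with at most $k$ parents per node whose likelihood is at least that of *every* such polytree. There is no approximation factor and no assumption on the data, and the same holds for any decomposable score. It follows that polytrees of bounded indegree and unknown skeleton can be learned agnostically in polynomial time. We then prove two limits. The task becomes NP-hard if the output must have treewidth at most $n^{1-\delta}$, and also if the competitors may be nets with a loop cutset of constant size.

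## 1 Introduction

A *net* on variables $X_1,\dots,X_n$ assigns a parent set $\Pi_i$ to each $X_i$ without creating a directed cycle. It is a *polytree* if it has no cycles even when directions are ignored, and a *$k$-polytree* if in addition $|\Pi_i|\le k$ for all $i$. Given data, its *cost* is its negative log-likelihood per sample under the best parameters,

$$\mathrm{cost}(G)=\sum_{i=1}^n H(X_i\mid \Pi_i), \qquad (\dagger)$$

where entropies are empirical and are measured in bits.

With one parent per node, the cost can be minimized efficiently (Edmonds, 1967; Chow and Liu, 1968). With two, learning the best net is NP-hard (Chickering, 1996). Dasgupta (1999) looked to polytrees for a middle ground. He showed that the Chow–Liu tree comes within a logarithmic factor of the best polytree, and that the best 2-polytree is NP-hard to approximate within some constant factor. He ended by asking whether linear programming might be of use.

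These two hardness results have different causes. For nets, the difficulty is that the optimum may be very tangled. For polytrees, it is that the algorithm must avoid undirected cycles, although such cycles do not stop a net from defining a distribution. So we can ask what happens when the optimum is a polytree but the algorithm need only avoid directed cycles:

*Find a net with at most $k$ parents per node whose cost is no greater than that of any $k$-polytree.*

Our main result is that this problem can be solved exactly, in polynomial time for each fixed $k$. We write down the obvious linear relaxation of polytree learning. It cannot in general be rounded to a polytree without loss, but we show that it can always be rounded to a net without loss. The proof uses no property of entropy. It therefore also covers Bayesian scores and minimum description length, under which the output must pay for any extra parameters it uses.

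Earlier polynomial-time guarantees against the best polytree are of three kinds. Some lose a factor. Besides Dasgupta's bound, there are greedy algorithms which obtain about a $1/k$ fraction of the optimal gain over the empty graph, for nets (Ziegler, 2008) and for polytrees (Harviainen, Sommer and Sorge, 2026). The latter paper shows that this fraction is nearly the best possible for polytree outputs, under the Unique Games Conjecture. Others restrict the polytree, either to be within a constant number of edges of a branching (Gaspers et al., 2015) or to have a known skeleton (Choo et al., 2024; Bhattacharyya et al., 2024). The rest assume that the data comes, at least nearly, from a model of small treewidth (Narasimhan and Bilmes, 2004; Chechetka and Guestrin, 2007).

The closest of these is the agnostic learner of Bhattacharyya et al. (2024). For an arbitrary distribution, it comes within an additive $\epsilon$ in KL divergence of the best $k$-polytree *on a given skeleton*. We obtain that guarantee against all skeletons at once, at the price of an output that need not be a polytree. Escaping NP-hardness by enlarging the output class is an idea that goes back to Pitt and Valiant (1988).

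Linear programs are widely used in structure learning (Jaakkola et al., 2010; Cussens et al., 2017), and Sesh Kumar and Bach (2013) use forest polytopes in a relaxation for junction trees. Those programs enclose the set of permitted outputs. Ours turns out to lie *inside* the convex hull of the permitted outputs. Our method is iterative rounding (Jain, 2001), with the count of tight forest constraints that is familiar from degree-bounded spanning trees (Goemans, 2006; Singh and Lau, 2007).

The net we produce can be sampled from, and the probability it gives to a complete observation is easy to compute. It need not share a polytree's fast inference. Section 3 shows that this is unavoidable from $k=3$ on, and that the class of competitors cannot be enlarged by much.

## 2 An exact algorithm

Suppose each node has an explicit list of candidate parent sets, including the empty set, and that each candidate has a rational cost of either sign. A net uses one candidate per node, and its cost is the sum of their costs. We place no bound on the sizes of the candidates.

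**Theorem 1.** *There is a deterministic polynomial-time algorithm which, given such lists, returns a net whose cost is at most that of every polytree formed from the same lists.*

### 2.1 A linear program

The algorithm will merge nodes, so it helps to allow repeated parents.

**Definition.** *An instance consists of a set $V$ of nodes and, for each $v\in V$, a finite set $O_v$ of options. Each option $o\in O_v$ has a cost $c_o$ and a multiset $S_o$ of parents from $V\setminus\{v\}$. A net is a choice of one option per node that creates no directed cycle.*

Introduce a variable $x_o$ for each option. The *load* of a set $W\subseteq V$ is

$$\ell(W)=\sum_{v\in W}\ \sum_{o\in O_v} x_o\,|S_o\cap W|,$$

where $|S_o\cap W|$ counts the members of $S_o$ lying in $W$, with multiplicity. If each node draws an option according to $x$, this is the expected number of edges inside $W$. Our program is

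$$
\begin{aligned}
\text{minimize}\quad &\textstyle\sum_o c_ox_o\\
\text{subject to}\quad &x\ge 0,\qquad \textstyle\sum_{o\in O_v}x_o=1 &&(v\in V),\\
&\ell(W)\le |W|-1 &&(\emptyset\ne W\subseteq V).
\end{aligned}
$$

Every polytree is a feasible point, so the optimum is at most the cost of the best polytree.

Write $y_{uv}=\ell(\{u,v\})$. Then $\ell(W)$ is the sum of $y$ over the pairs in $W$, and the load constraints are the usual forest inequalities on $y$. A violated one can be found by minimizing the submodular function $|W|-\ell(W)$ over the sets containing $v$, for each $v$ in turn. The ellipsoid method therefore finds an optimal vertex in polynomial time (Grötschel, Lovász and Schrijver, 1988).

**Example 1.** Nodes $u$ and $v$ each save one unit of cost by taking parents $\{a,b\}$, and there are no other savings. A polytree can save only 1. The program is limited by $2x_u+2x_v\le 3$ and saves $3/2$. A net saves 2. ∎

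**Example 2.** Five nodes sit in a ring, and each saves one unit by taking both its neighbors as parents. Adjacent nodes cannot both do so, so a net saves at most 2. The standard "cluster" relaxation for nets requires only that each $W$ contain, in expectation, at least one node with no parent in $W$. It lets every node take its neighbors with probability $1/2$, and so promises a saving of $5/2$. Our constraint $\ell(V)\le4$ brings this back down to 2. ∎

We will see that, as in these examples, the program never promises more than a net can deliver.

### 2.2 Rounding without loss

First we show that at a vertex of the program, some node has a single option in use.

**Lemma 2.** *A vertex $x$ of the feasible region has at most $2|V|-1$ positive coordinates. In particular, $x_o=1$ for some option $o$.*

*Proof.* Let $E$ be the set of pairs with $y_{uv}>0$. For $F\subseteq E$, let $r(F)$ be the size of a largest forest in $F$. Summing the load constraints over the connected components of $F$ gives $y(F)\le r(F)$. Call $F$ *tight* if equality holds. If $F$ and $F'$ are tight, then submodularity of $r$ gives

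$$r(F)+r(F')=y(F\cup F')+y(F\cap F')\le r(F\cup F')+r(F\cap F')\le r(F)+r(F'),$$

so their union and intersection are tight too.

Take a maximal chain $\emptyset=F_0\subsetneq F_1\subsetneq\dots\subsetneq F_s$ of tight sets. Since $y$ is positive on $E$, the integers $r(F_i)=y(F_i)$ increase strictly. Hence $s\le |V|-1$.

Every tight $F$ is a union of layers $F_i\setminus F_{i-1}$. Indeed, $F\cup F_s$ is tight, so $F\subseteq F_s$ by maximality. Likewise $(F\cap F_i)\cup F_{i-1}$ is tight, so it equals either $F_{i-1}$ or $F_i$.

Suppose $x$ has more than $|V|+s$ positive coordinates. For a vector $d$ supported on these coordinates, let $y^d$ be obtained from $d$ by the linear map that takes $x$ to $y$. Note that $y^d$ vanishes outside $E$. Counting equations, there is a nonzero such $d$ with

$$\sum_{o\in O_v}d_o=0\quad (v\in V),\qquad y^d(F_i)=0\quad(1\le i\le s).$$

Then $y^d(F)=0$ for all tight $F$. If $\ell(W)=|W|-1$, the pairs of $E$ inside $W$ form a tight set, so moving along $d$ does not change $\ell(W)$. Thus $x\pm\eta d$ are both feasible for small $\eta>0$, and $x$ is not a vertex.

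Finally, each node has at least one positive coordinate, and there are too few for every node to have two. ∎

Such a node can be eliminated. The point is that an edge which is present with certainty uses up exactly the unit of load that disappears when its endpoints are merged.

**Lemma 3.** *Let $x$ be feasible, let $|V|\ge2$, and suppose $x_o=1$ for an option $o$ of node $v$. Then we can efficiently construct an instance on $V\setminus\{v\}$ such that*

*(a) its program has a feasible point of cost $c\cdot x-c_o$, and*

*(b) any net of cost $C$ for it yields a net of cost $C+c_o$ for the original instance.*

*Proof.* Discard all options on which $x$ is zero. The remaining options of nodes other than $v$ will keep their costs and their $x$-values, and only their parent multisets will change. A net for the new instance is lifted by choosing the same options, together with $o$ at $v$. The statements about cost are then immediate. We must check the load constraints and acyclicity.

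*Case 1: $S_o$ is empty.* Delete $v$, and erase it from every multiset. Loads of subsets of $V\setminus\{v\}$ do not change. A topological order for the new net becomes one for the lifted net when $v$ is put first.

*Case 2: $S_o$ contains a node $u$.* Option $o$ already contributes at least 1 to $\ell(\{u,v\})\le1$. Therefore $u$ occurs exactly once in $S_o$, and no remaining option of $u$ has $v$ as a parent. Merge $v$ into $u$ as follows:

- add the multiset $S_o-u$ to every option of $u$;
- in the options of all other nodes, replace each occurrence of $v$ by $u$;
- delete $v$.

No node becomes its own parent. If $u\notin W$, the load of $W$ is unchanged. If $u\in W$, its new load counts everything that the old load of $W\cup\{v\}$ counted, except the edge $u\to v$. It is therefore

$$\ell(W\cup\{v\})-1\ \le\ |W|-1 .$$

Given a topological order for a net of the new instance, insert $v$ immediately after $u$. The original parents of $u$, and the parents of $v$ other than $u$, were all parents of the merged node, so they come before $u$. Any node with $v$ as an original parent was a child of the merged node, so it comes after $v$. All other edges are unchanged. Hence the lifted net is acyclic. ∎

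*Proof of Theorem 1.* If there is only one node, choose its cheapest option. Otherwise compute an optimal vertex $x$, find an option with $x_o=1$ by Lemma 2, apply Lemma 3, solve the smaller instance recursively, and lift the answer.

We claim that whenever the program is feasible, the result costs no more than its optimum. This is clear for one node. In general, by induction the recursive call returns a net of cost at most $c\cdot x-c_o$, so the lifted net costs at most $c\cdot x$.

There are $n-1$ linear programs to solve. The number of options never grows, their costs never change, and $\sum_v\max_{o\in O_v}|S_o|$ never increases. So each program has a description of polynomial size. ∎

**Remark.** Since the proof works for every cost vector, no hyperplane separates a feasible point from the convex hull of the nets. This gives a purely probabilistic statement. *Suppose each node has a random parent set, and every nonempty $W$ contains at most $|W|-1$ edges in expectation. Then these random sets can be coupled so that the resulting graph is always acyclic.* A directed cycle shows that $|W|-1$ cannot be replaced by $|W|-1+\eta$ for any $\eta>0$.

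### 2.3 Learning from samples

**Theorem 4.** *Let the $n$ variables each take at most $q$ values.*

*(a) Given $m$ data points, one can find, in time polynomial in $n^k$ and the size of the data, a net of indegree at most $k$ whose likelihood is at least that of every $k$-polytree.*

*(b) Given $\epsilon\in(0,1)$ and $\tilde O(nq^{k+1}/\epsilon+kn^2/\epsilon^2)$ samples from an arbitrary distribution $D$, one can find, in time polynomial in $n^k$, $q^k$ and $1/\epsilon$, a distribution $Q$ on a net of indegree at most $k$ such that with probability at least $9/10$,*

$$\mathrm{KL}(D\,\|\,Q)\ \le\ \min_{T}\ \mathrm{KL}(D\,\|\,T)+\epsilon .$$

*Here $T$ ranges over all distributions that factor according to some $k$-polytree.*

*Proof.* (a) Apply Theorem 1 to all parent sets of size at most $k$, with the costs $(\dagger)$. These may be irrational. However, the maximized likelihood of a net is a product of $mn$ fractions whose numerators and denominators are at most $m$. Two unequal likelihoods thus differ by a factor of at least $1+m^{-2mn}$, and the corresponding costs differ by at least $m^{-2mn-1}$. Computing each entropy to $O(mn\log m)$ bits therefore preserves all strict comparisons between nets.

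(b) If $Q$ factors according to a net with parent sets $\Pi_i$, then

$$\mathrm{KL}(D\|Q)=\sum_i H_D(X_i\mid\Pi_i)-H(D)+\sum_{i,\pi}D(\Pi_i=\pi)\,\mathrm{KL}\big(D(X_i\mid\pi)\,\|\,Q(X_i\mid\pi)\big).$$

The last sum vanishes for the best parameters. So it suffices to lose at most $\epsilon/2$ in each of the two sums.

The empirical entropy of $m$ samples on $r$ values has bias at most $\log(1+(r-1)/m)$ (Paninski, 2003). It changes by $O((\log m)/m)$ when one sample changes (Antos and Kontoyiannis, 2001). By McDiarmid's inequality and a union bound, with probability $19/20$ the stated number of samples gives all entropies of at most $k+1$ variables to within $\epsilon/(8n)$. Every net of indegree at most $k$ then has its cost estimated to within $\epsilon/4$. So the net from (a) has true cost at most $\epsilon/2$ above that of the best $k$-polytree.

Now fit its parameters by the add-one estimator on $m$ fresh samples. The analysis is standard, and uses the bound $\mathbb E\frac1{B+1}\le\frac1{(N+1)p}$ for a binomial $B$ with parameters $N,p$. From $N$ samples of a distribution $(p_a)$ on $q$ values, with counts $N_a$, Jensen's inequality bounds the expected divergence by

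$$\log\sum_a p_a^2\ \mathbb E\,\frac{N+q}{N_a+1}\ \le\ \log\frac{N+q}{N+1}\ \le\ \frac{q\log e}{N+1}.$$

The number of samples with $\Pi_i=\pi$ is itself binomial. The same bound shows that each of the at most $nq^k$ terms of the last sum has expectation at most $(q\log e)/(m+1)$. By Markov's inequality, that sum is at most $\epsilon/2$ with probability $19/20$. ∎

**Remark.** For the cost $(\dagger)$ and $k=2$ there is another route, which also keeps inference fast. Call a collection of pairs and triples a *hyperforest* if replacing each by a path through its members gives a forest, with no repeated edge. Give a set $A$ the weight $\sum_{v\in A}H(X_v)-H(X_A)$. In a 2-polytree, the sets $\{X_i\}\cup\Pi_i$ with $\Pi_i\neq\emptyset$ form a hyperforest, whose weight is at least the polytree's saving over the empty net.

Conversely, root each component of a hyperforest, order each set starting from its member nearest the root, and give each later member the earlier ones as parents. This net has indegree and treewidth at most two, and its saving equals the weight. Finding the heaviest hyperforest is a weighted parity problem in a graphic matroid, once each pair is given a dummy second edge. Such problems are solvable in polynomial time (Iwata and Kobayashi, 2017). We show next that there is no analogue for $k=3$.

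## 3 Two hardness results

We call a search problem NP-hard if a polynomial-time algorithm for it would imply P = NP. Both of our reductions encode a set system in binary data by slightly biasing parities, a device due to Srebro (2001).

**Definition.** *A net* captures *a set $e$ of nodes at $v\in e$ if all other members of $e$ are parents of $v$. Given a collection $\mathcal E$ of sets with weights $w_e$, let $\mathrm{val}(G)$ be the sum of $w_e^2$ over the sets that $G$ captures.*

By acyclicity, a set is captured at no more than one node.

**Lemma 5.** *Fix $K$. Let $\mathcal E$ be a nonempty collection of distinct sets of two to four nodes, out of $n$, with positive integer weights given in unary. In polynomial time one can construct a binary data set such that, for all nets $G,G'$ of indegree at most $K$,*

$$\mathrm{cost}(G)\le \mathrm{cost}(G')\quad\Longrightarrow\quad \mathrm{val}(G)\ge\mathrm{val}(G').$$

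*Proof.* Let $\Omega$ be a polynomial-size multiset of strings in $\{\pm1\}^n$ that is uniform on every set of at most $K+5$ coordinates (Alon, Babai and Itai, 1986). Write $\chi_B$ for the product of the coordinates in $B$. Let $\Omega_e$ be the half of $\Omega$ on which $\chi_e=1$, with each string listed twice. For nonempty $B$ with $|B|\le K+1$, the mean of $\chi_B$ on $\Omega_e$ is the mean of $\chi_B(1+\chi_e)$ on $\Omega$. This is 1 if $B=e$ and 0 otherwise.

Put $w=\sum_e w_e$ and $R=16nw^3$. The data consists of $w_e$ copies of each $\Omega_e$ and $R-w$ copies of $\Omega$. Its marginal on a set $A$ of at most $K+1$ nodes has density $1+u$ with respect to the uniform distribution, where

$$u=\frac1R\sum_{e\subseteq A}w_e\chi_e,\qquad |u|\le \frac wR\le\frac12 .$$

In this range, $(1+u)\ln(1+u)$ is within $|u|^3$ of $u+u^2/2$. Averaging, and using orthonormality of the $\chi_e$,

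$$\Big|\,(|A|-H(X_A))\ln2-\frac1{2R^2}\sum_{e\subseteq A}w_e^2\,\Big|\le (w/R)^3 .$$

Apply this to $\{X_i\}\cup\Pi_i$ and to $\Pi_i$, subtract, and sum over $i$. With $\beta=1/(2R^2\ln2)$ we get

$$\big|\,\mathrm{cost}(G)-n+\beta\,\mathrm{val}(G)\,\big|\ \le\ \frac{2n(w/R)^3}{\ln 2}=\frac\beta4 .$$

The lemma follows because $\mathrm{val}$ is an integer. ∎

### 3.1 The output cannot be kept thin

The *moral graph* of a net joins each node and its parents into a clique. By the treewidth of a net we mean that of its moral graph, which governs the running time of junction tree inference. A 3-polytree has treewidth at most three.

**Theorem 6.** *Fix $K\ge3$ and $0<\delta<1$. Given binary data on $n$ variables, it is NP-hard to find a net of indegree at most $K$ and treewidth at most $n^{1-\delta}$ whose cost is no greater than that of the best 3-polytree.*

*Proof.* We reduce from the NP-complete problem of deciding whether, among triples $T_1,\dots,T_m$, some $r$ are pairwise disjoint. The plan is to make many copies of the instance, linked so that using intersecting triples in many copies forces a large piece of an expander into the moral graph.

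Fix an integer $d\ge2$ with $\delta(d+3)\ge5$, and choose a prime $p$ between $4dm^3$ and $8dm^3$. Put

$$P=p^d,\qquad \Delta=p^2,\qquad t=P\Delta,\qquad \alpha=m^{-3}.$$

There are $t$ *copies*, indexed by $z=(x,u,s)\in\mathbb F_p^d\times\mathbb F_p\times\mathbb F_p$. Create a node $(a,z)$ for each copy $z$ and each element $a$ of $\bigcup_i T_i$. For each $i\le m$ create also $P$ *hubs of type $i$*, indexed by $\mathbb F_p^d$. Let $h_i(z)$ be the hub of type $i$ with index

$$x+i\cdot(u,us,\dots,us^{d-1}).$$

There are $n\le 4mt\le p^{d+3}$ nodes, so $n^{1-\delta}\le p^{d-2}$. Apply Lemma 5, with unit weights, to the sets

$$e_{i,z}=(T_i\times\{z\})\cup\{h_i(z)\}.$$

Suppose there are $r$ disjoint triples. For each such $T_i$ and each $z$, capture $e_{i,z}$ at one of its non-hub nodes. These sets meet only in hubs, and each contains just one hub, so we obtain a 3-polytree of value at least $rt$. By Lemma 5, the required output also has value at least $rt$.

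Now suppose there are not $r$ disjoint triples. We show that any net $G$ with $\mathrm{val}(G)\ge rt$ has treewidth $\tau>p^{d-2}$. The value of the output then decides the instance.

(1) *Many copies contain the same collision.* Let $b$ be the number of copies in which at least $r$ sets are captured. Then $rt\le bm+t(r-1)$, so $b\ge t/m$. In each of these copies two captured sets intersect outside the hubs. Hence there are $i\ne j$ with $T_i\cap T_j\neq\emptyset$ such that $e_{i,z}$ and $e_{j,z}$ are both captured for at least $\alpha t$ copies $z$. Call these copies *bad*.

Let $\Gamma$ be the bipartite multigraph on the hubs of types $i$ and $j$, with an edge $h_i(z)h_j(z)$ for every copy $z$. Let $\Gamma'$ retain only the edges of bad copies. Fix $a\in T_i\cap T_j$. For bad $z$, the node $(a,z)$ is adjacent to both hubs in the moral graph. So $\Gamma'$, apart from multiplicities, is a minor of the moral graph and has treewidth at most $\tau$.

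(2) *Small sets span few edges of $\Gamma$.* The graph $\Gamma$ is $\Delta$-regular and invariant under translation, so the characters of $\mathbb F_p^d$ diagonalize its biadjacency matrix. Averaging over $u$ shows that the eigenvalue for $\xi\ne0$, divided by $\Delta$, is the fraction of $s$ with $\sum_{l=0}^{d-1}\xi_ls^l=0$. This is at most $d/p\le\alpha/4$. Therefore sets $A,B$ on opposite sides span at most

$$\Delta\Big(\frac{|A||B|}{P}+\frac\alpha4\sqrt{|A||B|}\Big)$$

edges. If $c=|A|+|B|$ is at most $\theta=\alpha P/4$, this is at most $\Delta c(\alpha/16+\alpha/8)\le\alpha\Delta c/4$.

(3) *Few deletions break $\Gamma'$ into small sets.* Root a tree decomposition of $\Gamma'$ of width at most $\tau$. Take a lowest bag whose subtree contains more than $\theta$ remaining vertices. Delete the vertices of this bag, and set aside the other vertices of the subtree, which now lie in components of size at most $\theta$. Repeat for as long as possible. There are at most $2P/\theta$ rounds, so at most $8(\tau+1)/\alpha$ vertices are deleted, and all components left have size at most $\theta$.

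By (2), these components contain at most $\alpha\Delta P/2$ edges in all. But $\Gamma'$ has at least $\alpha\Delta P$ edges, and each deleted vertex meets at most $\Delta$ of them. Thus $8(\tau+1)/\alpha\ge\alpha P/2$, that is,

$$\tau+1\ \ge\ \frac{p^d}{16m^6}\ \ge\ d^2p^{d-2}.$$

So $\tau>p^{d-2}$, as required. ∎

### 3.2 The competitors cannot have small loop cutsets

A *loop cutset* of a net is a set of nodes such that deleting their outgoing edges leaves a polytree. Inference can then be done by conditioning on these nodes (Pearl, 1988), so nets with a small loop cutset are the natural next class of competitors. Theorem 1 already fails for a cutset of one node.

**Theorem 7.** *The following problems are NP-hard.*

*(a) Given lists of candidate parent sets of size at most two, with costs, find a net that costs no more than any net with a loop cutset of size one.*

*(b) Given binary data, find a net of indegree at most three whose cost $(\dagger)$ is no more than that of any net of indegree at most three with a loop cutset of size six.*

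*Proof.* (a) We reduce from satisfiability of a CNF formula $\phi=C_1\wedge\dots\wedge C_m$ in which each variable occurs at most three times (Tovey, 1984). A *conflict* is a pair of occurrences of one variable with opposite signs. Each occurrence is in at most two conflicts.

Create nodes $h_0,\dots,h_m$, and write $h=h_m$. Create a node $y_o$ for each occurrence $o$. For each conflict create two *ports*, one belonging to each of its occurrences, and call them *mates*. Certain parent sets are *offers*:

- to $h_i$, for $i\ge1$, we offer $\{h_{i-1},y_o\}$ for each occurrence $o$ in $C_i$;
- to $y_o$ we offer $\{h\}$, and also the set of ports belonging to $o$;
- to each port we offer the set consisting of its mate and $h$.

Pad each offer to size exactly two with fresh nodes, used nowhere else. Offers cost $-1$, and the only other candidate is the empty set, at cost 0. Two mates cannot both accept their offers. So the number of offers accepted in a net is at most

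$$M=m+\#\text{occurrences}+\#\text{conflicts}.$$

Suppose a net accepts $M$ offers. Then every $h_i$ with $i\ge 1$ accepts one, as does every $y_o$ and one port of every conflict. Call an occurrence $o$ *chosen* if $y_o$ is a parent of some $h_i$. Such a $y_o$ is an ancestor of $h$, so it cannot have $h$ as a parent and must have taken its ports. These ports are ancestors of $h$ too, so they have declined their offers. Hence no two chosen occurrences conflict. Since every clause has a chosen occurrence, $\phi$ is satisfiable.

Conversely, given a satisfying assignment, choose one true occurrence in each clause and let $h_i$ accept the corresponding offer. Chosen nodes $y_o$ take their ports, and the others take $h$. In each conflict, let one port belonging to an unchosen occurrence accept its offer. This accepts $M$ offers.

After the edges out of $h$ are deleted, we have a forest. The chosen $y_o$ hang from the path $h_0,\dots,h_m$, their ports hang from them, and the mates of those ports hang from the ports. Each remaining conflict is an isolated edge, and each padding node has degree at most one. Moreover, the children of $h$ are sinks, so restoring the deleted edges creates no directed cycle. We thus have a net of cost $-M$ with loop cutset $\{h\}$. The required output therefore has cost $-M$ if and only if $\phi$ is satisfiable.

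(b) Lemma 5 rewards a set equally wherever it is captured, whereas an offer is made to one particular node. We use the indegree bound to restore this asymmetry. Add nodes $z_1,\dots,z_5$, and a node $s_v$ for every node $v$ of part (a). The collection $\mathcal E$ has two kinds of sets.

- The *light* sets are $\{v,s_v\}\cup S$, for each offer $S$ to each $v$. They have weight one.
- The *heavy* pairs are all $z_az_b$ except $z_4z_5$, together with $s_vz_1$, $s_vz_4$, $s_vz_5$ and $s_vv$ for every $v$. Their weight $w$ exceeds the number of light sets by one.

Let $J$ be the number of heavy pairs.

If $\phi$ is satisfiable, take the net from (a) and add the heavy pairs as edges. Direct them from $z_a$ to $z_b$ for $a<b$, from the $z$'s to $s_v$, and from $s_v$ to $v$. The result has indegree at most three, loop cutset $\{h,z_1,\dots,z_5\}$, and value at least $Jw^2+M$.

Conversely, suppose a net of indegree at most three has value at least $Jw^2+M$. Then every heavy pair is an edge, and at least $M$ light sets are captured. Fix $v$. The six nodes $z_1,\dots,z_5,s_v$ span twelve heavy edges. In topological order they can receive at most $0,1,2,3,3,3$ of these, and as the total is twelve, all these bounds are attained. In particular the first four nodes are pairwise joined by heavy edges. They cannot include $s_v$, because $z_4z_5$ is not heavy. So $s_v$ has three parents among the $z$'s, and its edge to $v$ must point to $v$.

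Now consider a captured light set $\{v,s_v,a,b\}$. It is not captured at $s_v$, whose parents are all $z$'s. It is not captured at $a$, which would need the four parents $v,s_v,b,s_a$, nor likewise at $b$. So the parents of $v$ are exactly $s_v,a,b$. Thus at least $M$ distinct nodes accept offers without forming a directed cycle, and $\phi$ is satisfiable by (a).

By Lemma 5, the required output has value at least $Jw^2+M$ if and only if $\phi$ is satisfiable. ∎

## 4 Directions for further work

Our algorithm solves $n-1$ linear programs, although after the first there are fewer than $2n$ variables. Its merging step resembles the contraction in Edmonds' algorithm for branchings. Is there a purely combinatorial version?

Theorem 7(b) holds the output to the same indegree as its competitors. For the likelihood cost, can one compete exactly with all nets of treewidth $k$ by using a larger constant indegree? Theorem 6 concerns exact competition, and its proof tolerates only an inverse polynomial additive error. It would be useful to know how the treewidth required falls as the permitted loss in likelihood grows.
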